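# A short proof of the complexity classification of working set selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decomposition methods for Support Vector Machines repeatedly choose a small working set of variables. For the selection policy of List and Simon, Simon (2007) showed that the exact choice is NP-hard, that it can be approximated arbitrarily well, and that a best pair can be found in linear time. We give short, self-contained proofs of all these results. The main tool is a formula that expresses the gain of a working set as the area under a step function. It turns the approximation scheme, by far the hardest part of the original work, into one longest-path computation with a one-paragraph error analysis. The running time drops from $O(k^2q^7m^3)$ to $O(k^2q^5m^3)$. As a by-product, we obtain performance ratio 2 in $O(m^2)$ steps without a knapsack algorithm.

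*Keywords:* Support vector machines; Working set selection; NP-completeness; Approximation schemes

## 1. Introduction

Training a Support Vector Machine (SVM) amounts to solving a convex quadratic program whose matrix is often too large to store. The decomposition method therefore changes at most $q$ of the $m$ variables per iteration. List and Simon [9] assigned a *gain* to every such working set and proposed to select a set of largest gain. Simon [12] determined the complexity of this task for SVM-optimization.

### 1.1. Our results

Simon's classification consists of Theorems 9, 13, 11 and 14 of [12]. We collect them, in this order, in one statement. The terms are defined in Sections 2, 5.2 and 6.

**Theorem 1.**

1. *The decision version of Working Set Selection is NP-complete.*
2. *For every integer $k\ge1$, a working set of gain at least $(1-1/k)\,\mathrm{OPT}$ can be found in $O(k^2q^5m^3)$ steps. For integer weights bounded by $w_{\max}\ge 1$, an optimal set can be found in $O(q^3mw_{\max}^2)$ steps.*
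3. *An algorithm for Cardinality Constrained Knapsack with ratio $c$ and time bound $T$ yields an algorithm for Working Set Selection with ratio $2c$ and time bound $O(qmT(m,q))$.*
4. *Given the gradient and the two sorted lists of weights, a maximum-rate certifying pair can be found in $O(m)$ steps.*

The bounds in [12] for part 2 are $O(k^2q^7m^3)$ and $O(q^3m^2w_{\max}^2)$, and this part is where the proof changes most. The original algorithm fills $O(m^2)$ four-dimensional tables that track a balance condition for a guessed threshold and a guessed scale. Rounding disturbs the balance. The analysis must therefore bound the loss caused by a moving threshold, and three kinds of degenerate solutions need further dynamic programs. Our algorithm has no threshold, no balance condition and no case distinction. Every rounded solution is exactly feasible.

For parts 1, 3 and 4, the constructions are essentially Simon's, and what we shorten is their verification. The same holds for his convergence theorem, which we include in Section 3. The only external result used for Theorem 1 is the NP-completeness of Subset Sum.

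Section 5.3 is a supplement. It answers the question, raised after Corollary 12 of [12], of whether a faster approximation is possible without knapsack algorithms.

### 1.2. Related work

Rate certifying pairs are due to Hush and Scovel [6] and were developed further in [5,10]. Lemmas 2 and 4 below make explicit, for one equality constraint, the duality between gains and feasible steps that is attributed to List in [12, Remark 16].

Rounding the states of a dynamic program is a classical technique [7,13]. Our use of it is close to the floating-point dynamic programs of Rizzi and Tomescu [11], and our states resemble inventory levels in lot-sizing. Approximation schemes for related knapsack problems with continuous variables appear in [1,4]. They enumerate the fractional item, a step we do not need. Section 5.3 follows the familiar plan of solving a relaxation and removing one surplus item, as in [3]. We know of no earlier simplification of the proofs in [12].

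## 2. Preliminaries

Let $f(x)=\frac12x^\top Qx-v^\top x$, where $Q\in\mathbb R^{m\times m}$ is symmetric and positive semi-definite. Consider the problem

$$\min f(x)\quad\text{s.t.}\quad Ax=b,\quad l\le x\le r. \tag{1}$$

In SVM-optimization, the only equality constraint is $y^\top x=0$ with $y\in\{-1,1\}^m$. After sign changes it reads $\sum_i x_i=0$. For a feasible $x$, put

$$a_i=(\nabla f(x))_i,\qquad w_i=x_i-l_i,\qquad w_i'=r_i-x_i .$$

The policy of [9] then leads to the following problem, formulated in [12].

**Working Set Selection.** The input consists of points $a_1\le\dots\le a_m$, weights $w_i,w_i'\ge0$, and an integer $1\le q\le m$. For $I\subseteq\{1,\dots,m\}$ let

$$g_i(t)=\max\{w_i(a_i-t),\,w_i'(t-a_i)\},\qquad G_I(t)=\sum_{i\in I}g_i(t),\qquad G_I=\inf_{t\in\mathbb R}G_I(t).$$

The task is to maximize the *gain* $G_I$ subject to $|I|\le q$.

We denote the maximum by $\mathrm{OPT}$. The decision version asks whether $\mathrm{OPT}\ge B$. An algorithm has *ratio* $c$ if it always achieves at least $1/c$ times the optimum. Inputs are rational, and an arithmetic operation or a comparison counts as one step.

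Put $\Delta_j=a_{j+1}-a_j$ for $1\le j<m$, and $\Delta_m=0$. The *area* of a sequence $h=(h_0,\dots,h_m)$ is $\sum_{j=1}^m\Delta_jh_j$. With a set $I$ we associate the sequences

$$L_j(I)=\sum_{i\in I,\ i\le j}w_i',\qquad R_j(I)=\sum_{i\in I,\ i>j}w_i\qquad(0\le j\le m).$$

The first is non-decreasing and the second is non-increasing. Minima of sequences are taken entrywise.

**Lemma 2.** *The gain $G_I$ equals the area of $\min\{L(I),R(I)\}$.*

**Proof.** The function $G_I(t)$ is non-negative and piecewise linear with breakpoints among the $a_p$, so it attains its infimum at some $a_p$. Writing each distance $|a_i-a_p|$ as a sum of gaps $\Delta_j$ gives

$$G_I(a_p)=\sum_{1\le j<p}\Delta_jL_j(I)+\sum_{j\ge p}\Delta_jR_j(I). \tag{2}$$

For every $p$, this is at least the stated area. By monotonicity, equality holds for the smallest $p\ge1$ with $L_p(I)\ge R_p(I)$, which exists because $R_m(I)=0$. $\square$

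**Example 3.** In [12, Example 4], the selected points are $-1,2,3,6$, with $w=(0,6,4,2)$ and $w'=(12,6,8,10)$. The minimum of $L$ and $R$ is $12$ on $(-1,2)$, $6$ on $(2,3)$, and $2$ on $(3,6)$. The gain is $36+6+6=48$.

A sequence $h$ *jumps* at $j$ if $h_j\ne h_{j-1}$. We call $h$ a *profile* if $h_0=h_m=0$ and

$$h_{j-1}-w_j\ \le\ h_j\ \le\ h_{j-1}+w_j'\qquad(1\le j\le m). \tag{3}$$

In terms of (1), this says that adding $h_j-h_{j-1}$ to each $x_j$ preserves feasibility. If two sequences satisfy (3), then so does their minimum. In particular, $\min\{L(I),R(I)\}$ is a profile whose jumps lie in $I$.

**Lemma 4.** *If $J$ is the set of jumps of a profile $h$, then $G_J$ is at least the area of $h$.*

**Proof.** Summing the upper bounds in (3) over the indices up to $j$ gives $h_j\le L_j(J)$. Summing the lower bounds over the remaining indices gives $h_j\le R_j(J)$. Now apply Lemma 2. $\square$

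## 3. Approximate selection and convergence

The following result [12, Theorem 3] explains why approximate selection is enough. It concerns the general problem (1) and any functions $C_I(x)$, $|I|\le q$, with these properties:

- **(C1)** Each $C_I$ is continuous on the feasible region.
- **(C2)** $C_I(x)=0$ if $x$ cannot be improved by changing only the variables in $I$.
- **(C3)** If a feasible $x$ is not optimal, then $C_I(x)>0$ for some $I$.

**Theorem 5.** *Suppose that $Q_{I,I}$ is positive definite whenever $|I|\le q$, and let $c\ge1$. Starting from a feasible $x^0$, let $x^{n+1}$ arise from $x^n$ by optimizing over a working set $I_n$ with $c\,C_{I_n}(x^n)\ge\max_IC_I(x^n)$. Then $f(x^n)$ tends to the optimal value.*

**Proof.** Let $\mu>0$ be the least eigenvalue of any of these matrices $Q_{I,I}$. The vector $d^n=x^n-x^{n+1}$ is supported on $I_n$, and the optimality of $x^{n+1}$ gives $\nabla f(x^{n+1})^\top d^n\ge0$. Hence $f(x^n)-f(x^{n+1})\ge\frac\mu2\|d^n\|^2$. The feasible region is compact, so $f(x^n)$ converges and $d^n\to0$.

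The finitely many functions $C_I$ are uniformly continuous and $C_{I_n}(x^{n+1})=0$, so $C_{I_n}(x^n)\to0$. By the selection rule, every accumulation point $x$ satisfies $C_I(x)\le0$ for all $I$. Such a point exists, and it is optimal by (C3). $\square$

## 4. Hardness of exact selection

Subset Sum asks whether some of the non-negative integers $s_1,\dots,s_n$ add up to a given integer $S>0$. It is NP-complete [8]. As in [12], we place points at the reciprocals of their weights. Taking $w_i=w_i'$ reduces the analysis to one inequality.

**Proof of Theorem 1(1).** Membership in NP follows from Lemma 2. Given an instance of Subset Sum, form the $2n+1$ numbers

$$(u_i)=(s_1+1,\ \dots,\ s_n+1,\ \underbrace{1,\dots,1}_{n},\ -(S+n)).$$

A choice of $n+1$ of them with sum zero must contain the last one. So such a choice exists if and only if the Subset Sum instance is solvable.

Put $a_i=1/u_i$, $w_i=w_i'=|u_i|$ and $q=B=n+1$, and re-index so that the points are sorted. Then

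$$G_I(t)=\sum_{i\in I}|1-tu_i|\ \ge\ |I|-t\sum_{i\in I}u_i,$$

with equality for all $t$ near $0$. Thus $G_I=|I|$ if $\sum_{i\in I}u_i=0$, and $G_I<|I|$ otherwise. Consequently, $\mathrm{OPT}\ge n+1$ if and only if some $n+1$ of the $u_i$ have sum zero. $\square$

## 5. Algorithms for approximate selection

### 5.1. The approximation scheme

**Proof of Theorem 1(2).** Let $\Gamma$ be a finite set of non-negative numbers with $0\in\Gamma$, to be chosen below.

*The algorithm.* Among the profiles with entries in $\Gamma$ and at most $q$ jumps, find one of largest area and output its set of jumps. By Lemma 4, the gain of the output is at least this area.

This is a longest-path problem. Take nodes $(j,n,\gamma)$ with $0\le j\le m$, $0\le n\le q$ and $\gamma\in\Gamma$, standing for position, number of jumps and height. Whenever $-w_j\le\gamma-\gamma'\le w_j'$, draw an arc of length $\Delta_j\gamma$ from $(j-1,n,\gamma')$ to $(j,n,\gamma)$ if $\gamma=\gamma'$, and to $(j,n+1,\gamma)$ if $\gamma\ne\gamma'$ and $n<q$. Our profiles are the paths from $(0,0,0)$ to the nodes $(m,n,0)$, and area equals length. The graph is acyclic, so $O(qm|\Gamma|^2)$ steps suffice.

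*A good profile.* Let $I$ be an optimal working set, and let $\lfloor z\rfloor_\Gamma$ be the largest element of $\Gamma$ not exceeding $z$. Form the sums $L(I)$ and $R(I)$, but round down after each addition. That is, put $\lambda_0=\rho_m=0$ and

$$\lambda_j=\lfloor\lambda_{j-1}+w_j'\rfloor_\Gamma,\qquad \rho_{j-1}=\lfloor\rho_j+w_j\rfloor_\Gamma\qquad(j\in I),$$

and let neither sequence jump at $j\notin I$. Since $\lambda_{j-1},\rho_j\in\Gamma$, we have $0\le\lambda_j-\lambda_{j-1}\le w_j'$ and $0\le\rho_{j-1}-\rho_j\le w_j$. So both sequences satisfy (3), and $h=\min\{\lambda,\rho\}$ is one of the profiles over which the algorithm maximizes.

*The exact solution.* For integer weights, take $\Gamma=\{0,1,\dots,qw_{\max}\}$. Rounding has no effect, so $h$ has area $\mathrm{OPT}$ by Lemma 2. The running time is $O(q^3mw_{\max}^2)$.

*The approximate solution.* Take

$$\Gamma=\Big\{\frac{\nu\,\omega}{kq}\ :\ \omega\in\{w_1,w_1',\dots,w_m,w_m'\},\ \ \nu=0,1,\dots,kq^2\Big\}.$$

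Then $|\Gamma|=O(kq^2m)$, so the algorithm takes $O(k^2q^5m^3)$ steps, on numbers of polynomial length.

Fix $j$, and let $\omega$ be the largest summand of $L_j(I)$, or $0$ if there is none. The value $\lambda_j$ is formed with at most $q$ roundings, all applied to numbers in $[0,q\omega]$. Each loses at most $\omega/(kq)$, because $\Gamma$ contains every multiple of $\omega/(kq)$ in that interval. Hence

$$\lambda_j\ \ge\ L_j(I)-\omega/k\ \ge\ (1-1/k)\,L_j(I).$$

The same argument gives $\rho_j\ge(1-1/k)R_j(I)$. By Lemma 2, the area of $h$ is at least $(1-1/k)\,\mathrm{OPT}$. $\square$

### 5.2. The reduction to Knapsack

In Cardinality Constrained Knapsack, items have positive weights and values. One seeks a subset of largest total value subject to upper bounds on its weight and its cardinality. Let $T(m,q)\ge m$ bound the time of the given algorithm on at most $m$ items with cardinality bound at most $q$.

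**Proof of Theorem 1(3).** For each $1\le p\le m$ and $0\le n\le\min\{p,q\}$, form a candidate $K=I'\cup I''$ as follows.

- $I'$ consists of $n$ indices $i\le p$ with the largest $w_i'$.
- $I''$ is the output of the knapsack algorithm for the items $i>p$, with weights $w_i$, values $w_i(a_i-a_p)$, weight bound $\sum_{i\in I'}w_i'$ and cardinality bound $q-n$. Items of value zero are omitted, and $I''=\emptyset$ if no item fits.

Do the same for the mirrored instance, in which $(a_i,w_i,w_i')$ becomes $(-a_i,w_i',w_i)$ and the order of the indices is reversed. Mirroring preserves all gains. Output the best candidate. Growing $I'$ by one index and evaluating a gain by Lemma 2 take $O(m)$ steps each, so the total time is $O(qmT(m,q))$.

Let $I$ be optimal, and choose $p$ as at the end of the proof of Lemma 2. Then the two sums in (2) add up to $\mathrm{OPT}$, and

$$R_p(I)\le L_p(I),\qquad L_{p-1}(I)\le R_{p-1}(I).$$

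Mirroring exchanges the two sums and also these two inequalities. So we may assume that the second sum is at least $\mathrm{OPT}/2$.

Take $n=|I\cap\{1,\dots,p\}|$. Since $R_p(I)\le L_p(I)\le\sum_{i\in I'}w_i'$, the items in $I$ form a feasible packing, and its value is that second sum. Hence $I''$ has value at least $\mathrm{OPT}/(2c)$. The weight bound gives $R_j(K)\le L_j(K)$ for all $j\ge p$, so Lemma 2 yields

$$G_K\ \ge\ \sum_{j\ge p}\Delta_jR_j(K)=\sum_{i\in I''}w_i(a_i-a_p)\ \ge\ \frac{\mathrm{OPT}}{2c}.\qquad\square$$

### 5.3. Ratio 2 without Knapsack

By combining the reduction with an algorithm from [3], Simon obtained ratio 4 in $O(qm^2)$ steps [12, Corollary 12]. We improve both bounds. We use the fact that an element of given rank among $N$ ordered keys can be selected in $O(N)$ steps [2].

**Theorem 6.** *A working set of gain at least $\mathrm{OPT}/2$ can be found in $O(m^2)$ steps.*

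**Proof.** Assume $q\ge2$, since $\mathrm{OPT}=0$ otherwise. Let $U(t)=\max_{|I|=q}G_I(t)$ be the sum of the $q$ largest values $g_i(t)$. This function is convex, piecewise linear, and everywhere at least $\mathrm{OPT}$. Let $t_*$ minimize it.

Call a $q$-set $I$ *tight* if $G_I(t_*)=U(t_*)$. By convexity, a tight set satisfies $G_I(t)\ge U(t_*)$ for all $t\le t_*$ (it is *left-good*) or for all $t\ge t_*$ (it is *right-good*). A set that attains $U$ on a short interval ending at $t_*$ is tight and left-good. Likewise, some tight set is right-good.

Two tight sets differ only in indices tied for the $q$-th largest value $g_i(t_*)$. We can therefore pass from the first set to the second by at most $q$ single exchanges, staying among tight sets. On the way we meet a left-good and a right-good set that are equal or one exchange apart. Their union $J$ satisfies $|J|\le q+1$ and $G_J\ge U(t_*)\ge\mathrm{OPT}$.

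The profile $h=\min\{L(J),R(J)\}$ has area $G_J$, and it first rises and then falls. If it has at most $q$ jumps, output them. Otherwise it has $q+1\ge3$ jumps, so two successive jumps have the same direction. Let $\eta$ be the height between them. Then $\min\{h,\eta\}$ and $\max\{h-\eta,0\}$ are profiles with sum $h$. They jump only where $h$ does, and each omits one of those two jumps. Output the jumps of the one with larger area. In either case, Lemma 4 gives gain at least $\mathrm{OPT}/2$.

As for the running time, some minimizer of $U$ lies among the $a_i$ and the $O(m^2)$ crossing points of the $2m$ lines that define the $g_i$. At any $t$, selection with ties broken by slope finds the one-sided slopes of $U$, and sets attaining them, in $O(m)$ steps. A test at the median candidate thus finds a minimizer or discards half of the candidates. Repeating this yields $t_*$ in $O(m^2)$ steps. Each set in the exchange sequence is then classified in $O(m)$ steps by its one-sided slopes at $t_*$. $\square$

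## 6. A best pair in linear time

In this section the $a_i$ need not be sorted. Instead, as in [12], we are given the lists $(i,w_i)$ and $(i,w_i')$, each in non-increasing order of weight. Let $\sigma(x|i,j)$ be the maximum of $\nabla f(x)^\top(x-x')$ over the feasible $x'$ that agree with $x$ outside $\{i,j\}$. A *maximum-rate certifying pair* is a pair that maximizes $\sigma(x|i,j)$.

**Proof of Theorem 1(4).** For $i\ne j$, such an $x'$ has the form $x_i'=x_i+d$, $x_j'=x_j-d$, where $-\min\{w_i,w_j'\}\le d\le\min\{w_i',w_j\}$. The objective $d(a_j-a_i)$ is largest at an endpoint. It therefore suffices to maximize

$$(a_j-a_i)\min\{w_i',w_j\} \tag{4}$$

over all ordered pairs. Allowing $i=j$ is harmless, since it gives the value $0$ and $\sigma\ge0$.

Merge the two lists and read the $2m$ entries in non-increasing order of weight. On reading $w_i'$, evaluate (4) with the index $j$ of largest $a_j$ among the entries $w_j$ already read. On reading $w_j$, evaluate (4) with the index $i$ of smallest $a_i$ among the entries $w_i'$ already read. Skip the evaluation if there is no such entry. Maintaining these two indices costs constant time per entry.

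The current entry has the smaller weight in every pair that it forms with an earlier entry, so we evaluate the best of these pairs. Every pair is of this kind when its second entry is read. Hence the best evaluated pair maximizes (4). $\square$

## 7. Open problems

The area formula depends on the points $a_i$ lying on a line, that is, on having a single equality constraint. Is there a substitute that gives an equally simple approximation scheme for any fixed number of constraints? One may also ask whether the scheme of Section 5.1 can be made linear in $m$ without losing its simplicity.
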